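# Three Banded Filters: A Short Proof of the Multi-Epoch Error Bound for Banded Inverse Square Root Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Banded Inverse Square Root (BISR) factorization is an explicit way to correlate noise in differentially private SGD, and its multi-epoch error is asymptotically optimal. Existing analyses need detailed information about its strategy matrix, whose entries are defined by a recurrence. In this work, we prove the full BISR error bound, with momentum and weight decay, without estimating any of these entries. One algebraic identity splits the strategy matrix into three banded pieces, each multiplied by a matrix of controlled norm, and the triangle inequality then bounds the sensitivity. The proof is self-contained and uses no sensitivity theorem for Toeplitz matrices. It also lowers the momentum dependence of the squared error bound from $(1-\beta)^{-8}$ to $(1-\beta)^{-4}$.

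## 1 Introduction

Differentially private training protects each example by adding noise to the gradients. The *matrix factorization mechanism* (Li et al., 2015; Denisov et al., 2022) correlates this noise over time, so that much of it cancels in the model. The correlations are given by the inverse of a *strategy matrix* $C$, and the noise scale by the *sensitivity* of $C$. When examples are reused over several epochs, the sensitivity is the hard part of the analysis.

Kalinin et al. (2026a) introduced BISR, which keeps $p$ bands of the inverse square root of the workload. Their main theorem bounds its error for every $p$, and a suitable $p$ matches their lower bound. The proof rests on six lemmas about coefficients. These show, among other things, that the diagonals of the strategy matrix decrease and have a geometric tail. The sensitivity formula of Kalinin and Lampert (2024) then leads to four multiple sums, which are estimated separately.

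The simplest later analysis that we know is due to Kalinin et al. (2026b). They recover the bound for the prefix-sum workload, without momentum or weight decay, within a wider family of factorizations. Their Lemma 1 bounds the sensitivity of a Toeplitz matrix with nonnegative, nonincreasing diagonals by its $\ell_1$ and $\ell_2$ column norms. This route needs that lemma, the monotonicity of the BISR strategy matrix, and estimates of both norms.

In this work, we split the *input* into a moving average and a remainder. Averaging shrinks a well-separated input so much that a crude operator norm bound suffices. On the remainder, the truncation to $p$ bands can be undone at the cost of a factor $2$. All we need to know about the coefficients of the strategy matrix is that they are nonnegative and what their sum is. Both facts come from a geometric series.

Our contributions are:

1. We give a **short proof of the BISR error bound** for all bandwidths, momenta and weight decays. It needs no monotonicity, tail estimate or column $\ell_2$ norm of the strategy matrix. Its only fact about separated participation is that distant columns of a banded matrix are orthogonal.
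2. We obtain **explicit constants**, and drop the restrictions $\beta<\alpha$ and $k\le n/b$ used in the original proof.
3. We include a short proof of the matching lower bound, so that **asymptotic optimality** can be checked from this paper alone.

## 2 Background

### 2.1 Matrix Factorization (MF)

For a workload $A=BC\in\mathbb R^{n\times n}$ and private data $X\in\mathbb R^{n\times d}$, the mechanism releases $B(CX+Z)$, where the Gaussian noise $Z$ is scaled to the sensitivity of $C$.

**Repeated participation.** We use $b$-min-separation (Choquette-Choo et al., 2023). Call $U\in\mathbb R^{n\times d}$ *admissible* if it has at most $k$ nonzero rows, each of norm at most $1$, whose indices are pairwise at least $b$ apart. The sensitivity and the error are

$$
\operatorname{sens}_{k,b}(C)=\sup_{U\text{ admissible}}\|CU\|_F,
\qquad
\mathcal E(B,C)=\frac{\|B\|_F}{\sqrt n}\,\operatorname{sens}_{k,b}(C).
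$$

For an entrywise nonnegative $C$, such as the BISR strategy matrix, this sensitivity equals the Gram matrix expression in equation (5) of Kalinin et al. (2026a).

### 2.2 Generating Functions

For a power series $h=\sum_{j\ge0}h_jx^j$, let $\mathrm{LTT}(h)$ be the $n\times n$ lower triangular Toeplitz matrix with first column $(h_0,\dots,h_{n-1})$. We write $h_{<m}=\sum_{j<m}h_jx^j$ and $h_{\ge m}=h-h_{<m}$. The norms $\|h\|_1$ and $\|h\|_2$ are those of the whole coefficient sequence. Logarithms are natural.

**Private SGD.** For weight decay $0<\alpha\le1$ and momentum $0\le\beta<1$, the SGD workload and its inverse square root are

$$
A_{\alpha,\beta}=\mathrm{LTT}(q^{-2}),\qquad A_{\alpha,\beta}^{-1/2}=\mathrm{LTT}(q),
\qquad\text{where}\quad q(x)=\sqrt{(1-\alpha x)(1-\beta x)}.
$$

We also set $f=1-q$ and $s=q/(1-x)$. Thus $f_0=0$ and $s_j=1-f_1-\dots-f_j$.

## 3 Banded Inverse Square Root Factorization

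We state the lower bound, then the factorization and its upper bound, and finally the optimal rate. The rates are those of Theorems 3 and 4 and Corollary 1 of Kalinin et al. (2026a). Complete proofs are in Appendix A.

**Theorem 1 (Lower Bound).** *Let $1\le b\le n$ and $k=\lceil n/b\rceil$. Every factorization $A_{\alpha,\beta}=BC$ satisfies $\mathcal E(B,C)\ge\sqrt{k/2}$. If $\alpha=1$, then also*

$$
\mathcal E(B,C)\ge\max\left\{\frac{\sqrt{k/2}\,\log n}{\pi+1},\ \frac{k}{2\sqrt3}\right\}.
$$

*Proof sketch.* We follow Kalinin et al. (2026a), but prove directly the two estimates they take from earlier work. Random signs give $\operatorname{sens}_{k,b}(C)^2\ge\|C\|_F^2/b$, and Hilbert's inequality bounds $\|B\|_F\|C\|_F$ from below. A periodic input gives the term linear in $k$. ∎

**Definition 1 (BISR; Kalinin et al., 2026a).** For a bandwidth $1\le p\le n$, the factorization $A_{\alpha,\beta}=B^pC^p$ is given by

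$$
B^p=\mathrm{LTT}(q^{-2}q_{<p}),\qquad C^p=\mathrm{LTT}(1/q_{<p}).
$$

**Theorem 2 (BISR Approximation Error).** *For all $1\le p\le n$ and all integers $k,b\ge1$,*

$$
\mathcal E(B^p,C^p)^2\le
\begin{cases}
\dfrac{48\,k}{(1-\beta)^4}\left(\log p+\dfrac np\right)\left(3+\log p+\dfrac pb\right) &\text{if }\alpha=1,\\[3mm]
\dfrac{k}{(1-\alpha)^2(1-\beta)^2} &\text{if }\alpha<1.
\end{cases}
\tag{1}
$$

*Proof sketch.* For $\alpha<1$, both factors have nonnegative coefficients, and their sums multiply to $q(1)^{-2}$. For $\alpha=1$, the coefficients discarded from $q$ have total mass $s_{p-1}=\Theta_\beta(p^{-1/2})$, while $\|1/q_{<p}\|_1=1/s_{p-1}$. Hence $\|q/q_{<p}\|_1\le2$. Identity (5) below uses this to express $1/q_{<p}$ through three polynomials of degree less than $\min(b,p)$, whose sensitivities are immediate. ∎

For $\alpha<1$, the error is therefore $O_{\alpha,\beta}(\sqrt k)$. For $\alpha=1$ and $p\ge2$ we have $3+\log p\le6\log p$, and multiplying out (1) gives the original form

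$$
\mathcal E(B^p,C^p)=O_\beta\left(\sqrt k\log p+\sqrt{\frac{nk}b}+\sqrt{\frac{nk\log p}p}+\sqrt{\frac{kp\log p}b}\right).
$$

At $p=1$ the same holds with $\log p$ read as $1+\log p$, as in the original proof. For comparison, that proof has the momentum factor $(1+\beta)^2(1-\beta)^{-8}$ in the squared error, with a smaller numerical constant when $\beta$ is small.

**Corollary 1 (Optimal Rate).** *Let $1\le b\le n$, $k=\lceil n/b\rceil$ and $p^*=\min\{n,\lceil b(1+\log b)\rceil\}$. Then $\mathcal E(B^{p^*},C^{p^*})$ is $O_\beta(\sqrt k\log n+k)$ for $\alpha=1$ and $O_{\alpha,\beta}(\sqrt k)$ for $\alpha<1$. By Theorem 1, both rates are optimal.*

## 4 Discussion

The BISR bound follows from the signs and partial sums of the inverse square root, which is the sequence that the algorithm actually uses. Momentum adds little work: it changes one coefficient in a quadratic recurrence and contributes factors of $(1-\beta x)^{-1}$. We have not optimized the constants. The proof does not address the gap in constants between BISR and numerically optimized factorizations.

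## Key Inequalities and Relationships

The proofs use the following standard facts. The last one is needed only for Theorem 1.

1. $\mathrm{LTT}(gh)=\mathrm{LTT}(g)\,\mathrm{LTT}(h)$ and $\|gh\|_1\le\|g\|_1\|h\|_1$. *Convolution.*
2. $\|\mathrm{LTT}(g)M\|_F\le\|g\|_1\|M\|_F$ for every matrix $M$. *Shifting rows down does not increase the norm.*
3. $\|\mathrm{LTT}(h)\|_F^2\le n\sum_{j<n}h_j^2$. *The first column is the longest.*
4. $\operatorname{sens}_{k,b}(M+M')\le\operatorname{sens}_{k,b}(M)+\operatorname{sens}_{k,b}(M')$. *Triangle inequality.*
5. $\log m\le\sum_{j=1}^m1/j\le1+\log m$ and $\sum_{j=1}^m1/\sqrt j\le2\sqrt m$. *Comparison with an integral.*
6. The $n\times n$ matrix with zero diagonal and off-diagonal entries $1/(i-j)$ has operator norm at most $\pi$. *Hilbert's inequality (Schur, 1911).*

## A Proofs

### A.1 Lower Bound

**Proof of Theorem 1.** Write $A=A_{\alpha,\beta}$ and $\mathcal E=\mathcal E(B,C)$, and note that $n/b\ge k/2$.

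Each residue class modulo $b$ in $\{1,\dots,n\}$ has at most $k$ elements, so any choice of signs on it is an admissible input. Averaging over the signs shows that $\operatorname{sens}_{k,b}(C)^2$ is at least the sum of the squared norms of the columns of $C$ in that class. Summing over the classes gives $b\operatorname{sens}_{k,b}(C)^2\ge\|C\|_F^2$.

If $M$ has operator norm at most $1$, then $|\operatorname{tr}(M^\top BC)|\le\|B\|_F\|C\|_F$ by Cauchy–Schwarz. Therefore

$$
\mathcal E\ge\frac{\|B\|_F\|C\|_F}{\sqrt{nb}}\ge\sqrt{k/2}\;\frac{|\operatorname{tr}(M^\top A)|}{n}.
$$

The choice $M=I$ gives $\mathcal E\ge\sqrt{k/2}$.

Now let $\alpha=1$, so that all entries of $A$ on or below the diagonal are at least $1$. As in the classical argument of Kwapień and Pełczyński (1970), let $M$ be the matrix of Fact 6 divided by $\pi$. Then

$$
\operatorname{tr}(M^\top A)\ge\frac1\pi\sum_{j=1}^{n}\frac{n-j}{j}\ge\frac n\pi(\log n-1).
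$$

Thus $\pi\mathcal E\ge\sqrt{k/2}\,(\log n-1)$. Adding $\mathcal E\ge\sqrt{k/2}$ gives the logarithmic bound.

Finally, let $v$ be the indicator vector of $\{1,1+b,\dots,1+(k-1)b\}$. Since $(Av)_t\ge t/b$ for $1\le t\le n$,

$$
\mathcal E\ge\frac{\|B\|_F\|Cv\|_2}{\sqrt n}\ge\frac{\|Av\|_2}{\sqrt n}\ge\frac{n}{\sqrt3\,b}\ge\frac k{2\sqrt3}.\qquad∎
$$

### A.2 Upper Bound

We need three short lemmas. The first rests on the orthogonality observation of Choquette-Choo et al. (2023). The other two play the role of Lemmas 7 and 9 of Kalinin et al. (2026a), and we prove both by squaring a series.

**Lemma 1 (Banded Factor).** *If $h$ is a polynomial of degree less than $b$ and $\|g\|_1<\infty$, then*

$$
\operatorname{sens}_{k,b}(\mathrm{LTT}(gh))\le\sqrt k\,\|g\|_1\|h\|_2 .
$$

*Proof.* Columns of $\mathrm{LTT}(h)$ that are at least $b$ apart have disjoint supports, and each has norm at most $\|h\|_2$. Hence $\|\mathrm{LTT}(h)U\|_F^2\le k\|h\|_2^2$ for admissible $U$. Now apply Facts 1 and 2. ∎

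**Lemma 2 (Signs).** *All $f_j$ are nonnegative. The sequence $s_j$ is nonincreasing, and $s_j=q(1)+\|f_{\ge j+1}\|_1$.*

*Proof.* Expanding $(1-f)^2=(1-\alpha x)(1-\beta x)$ gives $2f=(\alpha+\beta)x-\alpha\beta x^2+f^2$. Comparing coefficients,

$$
f_1=\frac{\alpha+\beta}2,\qquad f_2=\frac{(\alpha-\beta)^2}8,\qquad f_j=\frac12\sum_{i=1}^{j-1}f_if_{j-i}\quad(j\ge3).
$$

So $f_j\ge0$ by induction. The series for $q$ converges on $[0,1)$, and letting $x\uparrow1$ gives $\sum_jf_j=1-q(1)$ by monotone convergence. Both claims about $s_j=1-f_1-\dots-f_j$ follow. ∎

**Lemma 3 (Partial Sums).** *If $\alpha=1$, then for all $j\ge0$,*

$$
\frac{1-\beta}{4\sqrt{j+1}}\le s_j\le\frac1{\sqrt{j+1}}.
$$

*Proof.* Every coefficient of $s^2=(1-\beta x)/(1-x)$ equals $1$ or $1-\beta$. By Lemma 2, the $s_j$ are nonnegative and nonincreasing. The coefficient of $x^j$ therefore gives

$$
(j+1)s_j^2\le\sum_{i=0}^js_is_{j-i}\le1.
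$$

With this upper bound and Fact 5, the coefficient of $x^{2j}$ gives

$$
1-\beta\le\sum_{i=0}^{2j}s_is_{2j-i}\le2s_j\sum_{i=0}^js_i\le4s_j\sqrt{j+1}.\qquad∎
$$

**Proof of Theorem 2.** Let $\tau=s_{p-1}=q_{<p}(1)$. It is positive, by Lemma 2 if $\alpha<1$ and by Lemma 3 if $\alpha=1$. The geometric series $1/q_{<p}=\sum_{l\ge0}(f_{<p})^l$ has nonnegative coefficients, and $f_{<p}(1)=1-\tau$. Hence

$$
\|1/q_{<p}\|_1=1/\tau .
\tag{2}
$$

We begin with $\alpha<1$. Lemma 1 with $h=1$ gives $\operatorname{sens}_{k,b}(C^p)\le\sqrt k/\tau$. Since $q_{<p}=q+f_{\ge p}$, the series of $B^p$ is $q^{-1}+q^{-2}f_{\ge p}$. Its coefficients are nonnegative because those of $q^{-1}=\sum_lf^l$ are. Their sum is its value at $x=1$, namely $\tau/q(1)^2$. Fact 2 with $M=I$ gives $\|B^p\|_F\le\sqrt n\,\tau/q(1)^2$. Thus $\mathcal E(B^p,C^p)\le\sqrt k/q(1)^2$, as claimed.

From now on $\alpha=1$, so $q(1)=0$.

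**Step 1 (Frobenius norm).** The series of $B^p$ is the product of $(1-\beta x)^{-1}$ and $q_{<p}/(1-x)$. The first factor has $\ell_1$ norm $1/(1-\beta)$, and the second has coefficients $s_{\min(j,p-1)}$. By Facts 2, 3 and 5 and Lemma 3,

$$
\frac{\|B^p\|_F^2}{n}\le\frac1{(1-\beta)^2}\left(\sum_{j=1}^p\frac1j+\frac{n-p}p\right)\le\frac{\log p+n/p}{(1-\beta)^2}.
\tag{3}
$$

**Step 2 (Undoing the truncation).** We have $q/q_{<p}=1-f_{\ge p}/q_{<p}$, and $\|f_{\ge p}\|_1=\tau$ by Lemma 2. So (2) gives $\|q/q_{<p}\|_1\le2$. Since $qs=1-\beta x$, it follows that

$$
\frac1{q_{<p}}=g\,s,\qquad\text{where}\quad g=\frac{q}{(1-\beta x)\,q_{<p}}\quad\text{and}\quad\|g\|_1\le\frac2{1-\beta}.
\tag{4}
$$

**Step 3 (Three banded pieces).** Let $m=\min(b,p)$, and define a moving average and a ramp by

$$
u=\frac1m\sum_{j<m}x^j,\qquad w=\sum_{j<m}\Big(1-\frac{j+1}m\Big)x^j .
$$

They satisfy $1-u=(1-x)w$, an identity familiar from proofs of the mean ergodic theorem. By (4), $1/q_{<p}=u/q_{<p}+g\,s\,(1-u)$. Splitting $s=s_{<m}+s_{\ge m}$ gives

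$$
\frac1{q_{<p}}=\Big[\frac1{q_{<p}}\Big]\,u+\big[g\,(1-u)\big]\,s_{<m}+\big[g\,(1-x)\,s_{\ge m}\big]\,w .
\tag{5}
$$

The polynomials $u$, $s_{<m}$ and $w$ have degree less than $m\le b$. Using Lemma 3 and Fact 5 for the middle one,

$$
\|u\|_2=\frac1{\sqrt m},\qquad\|s_{<m}\|_2\le\sqrt{1+\log m},\qquad\|w\|_2\le\sqrt m .
$$

Next, $\|1-u\|_1\le2$. Also $(1-x)s_{\ge m}=s_mx^m-f_{\ge m+1}$, which has $\ell_1$ norm $2s_m\le2/\sqrt m$ by Lemmas 2 and 3. By (2), (4) and the lower bound in Lemma 3, the three brackets in (5) therefore have $\ell_1$ norms at most

$$
\frac{4\sqrt p}{1-\beta},\qquad\frac4{1-\beta},\qquad\frac4{(1-\beta)\sqrt m}.
$$

**Step 4 (Combination).** Apply Lemma 1 to each term of (5) and add the results using Fact 4:

$$
\operatorname{sens}_{k,b}(C^p)\le\frac{4\sqrt k}{1-\beta}\left(\sqrt{\frac pm}+\sqrt{1+\log m}+1\right).
$$

Since $p/m\le1+p/b$ and $m\le p$, Cauchy–Schwarz yields

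$$
\operatorname{sens}_{k,b}(C^p)^2\le\frac{48\,k}{(1-\beta)^2}\left(3+\log p+\frac pb\right).
$$

Multiplying by (3) proves (1). ∎

**Proof of Corollary 1.** The case $\alpha<1$ is part of Theorem 2. For $\alpha=1$, put $\ell=1+\log b$. Then $p^*\le2b\ell$, so $\log p^*\le\log2+2\log b\le2\ell$. Also $n/p^*\le1+k/\ell$. The product of the two parentheses in (1) is thus at most

$$
(3\ell+k/\ell)\cdot7\ell=21\ell^2+7k .
$$

The error is therefore $O_\beta(\sqrt k\,\ell+k)$. This is $O_\beta(\sqrt k\log n+k)$, because $\ell\le1+\log n$ and $\sqrt k\le k$. ∎
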